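# SHARP EXPONENTIAL INEQUALITIES FOR GENERALIZED L-STATISTICS AND DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the exponential moments of a generalized L-statistic by those of its separate summands. The inequality holds for all kernels, sample distributions, and sample sizes. For continuous distributions it is attained, and none of its exponents can be improved. We extend it to integral functionals of the Dirichlet process and show that the extension is valid if and only if the concentration parameter is at least 1. In this range we also find all hypercontractive exponents for two values of the process. The proofs rest on the exact constant in a three-parameter family of Hardy–Littlewood inequalities, which extends Bliss's inequality to fractional integrals of every positive order.

*Keywords:* order statistics, generalized L-statistics, Dirichlet process, exponential bounds, hypercontractivity, fractional integrals, rearrangements.

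## 1. INTRODUCTION

Arrange independent observations $X_1,\dots,X_n$ with a common distribution function $F$ in increasing order, $X_{n:1}\le\dots\le X_{n:n}$. For Borel kernels $h_{ni}\colon\mathbb R\to\mathbb R$, the sum

$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i})\tag{1}$$

is a *generalized L-statistic* [2], [24]. Examples are linear combinations of order statistics and the Cramér–von Mises and Anderson–Darling statistics. Each summand is a function of a beta variable, so its law is known. The difficulty lies in the strong dependence between the summands. We therefore ask for which weights $\theta_i>0$ the inequality

$$\mathbb E e^{\Phi_n}\le\prod_{i=1}^n\Big(\mathbb E e^{h_{ni}(X_{n:i})/\theta_i}\Big)^{\theta_i}\tag{2}$$

holds for all kernels. Hölder's inequality allows $\sum\theta_i\le1$ and uses nothing about the joint law. Larger weights express a property of order statistics themselves.

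The question has a continuous form. Let $Y(\cdot)$ be the standard gamma process and let $N>0$. Then $D(t)=Y(Nt)/Y(N)$, $0\le t\le1$, is the *Dirichlet process* with concentration parameter $N$ [13]. For $0=t_0<t_1<\dots<t_{m+1}=1$, the density of $(D(t_1),\dots,D(t_m))$ is proportional to

$$\prod_{r=0}^m(u_{r+1}-u_r)^{N(t_{r+1}-t_r)-1},\qquad 0=u_0<u_1<\dots<u_{m+1}=1.\tag{3}$$

In particular, $D$ is Markov. For $N=n+1$, the values $D(i/(n+1))$ are jointly distributed as uniform order statistics, and the other values are Stigler's fractional order statistics [21]. The counterpart of (1) is an integral functional of $D$.

The earlier work related to this question is of three kinds.

The first concerns $\Phi_n$ directly. Borisov and Baklanov obtained exponential tail bounds for statistics (1) based on uniform samples [5] and exponential samples [2]. Their bounds require growth or smoothness conditions on the kernels. In [2], these conditions serve to majorize the statistic by means of the norm of a sum of independent elements of a Banach space.

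The second concerns correlation inequalities. Terrell [23] and Székely and Móri [22] found the largest possible correlation of two order statistics. For Gaussian vectors much more is known, namely Nelson's hypercontractivity theorem [19] and sharp inequalities of type (2) [9]. Inequalities of this type for coordinates and blocks of coordinates were proved on the sphere by Carlen, Lieb, and Loss [8], and on the sphere and for Dirichlet laws by Barthe, Cordero-Erausquin, Ledoux, and Maurey [3]. Their exponents come from the combinatorics of the blocks. For the partial sums $D(t_r)$, any improvement on Hölder's inequality must depend on the points $t_r$, since these points can coalesce.

The third concerns weighted inequalities for fractional integrals, which go back to Hardy and Littlewood [16] (see also Flett [14]). Bliss [4] found the exact constant for the integral of order one. Further cases follow from Lieb's sharp Hardy–Littlewood–Sobolev inequality [18] and from work on $k$-plane transforms [1], [10], [12]. Section 3.1 gives the precise relations.

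In this paper we prove (2) with $\theta_i=2/(n+1)$, and with a whole polytope of other weights, under no assumptions on $F$ or the kernels. The corresponding inequality for the Dirichlet process holds exactly when $N\ge1$. Both results come from a sharp inequality for fractional integrals. The passage to the process requires integrals of arbitrarily small order, for which we prove a rearrangement inequality.

## 2. PROBABILITY INEQUALITIES

THEOREM 1. *Let $F$ and the kernels $h_{ni}$ be arbitrary. Inequality* (2) *holds whenever*

$$\sum_{j\le i}\theta_j\,\frac ji+\sum_{j>i}\theta_j\,\frac{n+1-j}{n+1-i}\le1,\qquad i=1,\dots,n.\tag{4}$$

*In particular,*

$$\ln\mathbb E e^{\Phi_n}\le\frac2{n+1}\sum_{i=1}^n\ln\mathbb E\exp\Big\{\frac{n+1}2\,h_{ni}(X_{n:i})\Big\}.\tag{5}$$

*Suppose, in addition, that $F$ is continuous. If any one of the weights $2/(n+1)$ is increased, then* (2) *fails for some kernels. Equality holds in* (5) *for*

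$$h_{ni}(x)=d_i-2\ln\big(1+(\lambda-1)F(x)\big),\qquad \lambda>0,\quad d_i\in\mathbb R.\tag{6}$$

*For $n\ge2$ these are, up to $F$-null sets, the only kernels for which the two sides of* (5) *are equal and finite.*

Put $\xi_i=h_{ni}(X_{n:i})-\mathbb Eh_{ni}(X_{n:i})$ and suppose that $\mathbb E|\xi_i|^k\le k!\,\sigma_i^2L_i^{k-2}/2$ for all integers $k\ge2$. Then $\ln\mathbb Ee^{z\xi_i}\le z^2\sigma_i^2/(2(1-zL_i))$ for $0\le z<1/L_i$. Inserting this into (2) and applying Markov's inequality gives a Bernstein inequality.

COROLLARY. *Under these moment conditions and* (4), *for all $y\ge0$,*

$$\mathbb P\{\Phi_n-\mathbb E\Phi_n\ge y\}\le\exp\Big\{-\frac{y^2}{2(B^2+Ly)}\Big\},\qquad B^2=\sum_{i=1}^n\frac{\sigma_i^2}{\theta_i},\quad L=\max_{i}\frac{L_i}{\theta_i}.$$

For example, take a uniform sample, $h_{ni}(x)=x$, $\sigma_i^2=\operatorname{Var}X_{n:i}$, and $\theta_i=2/(n+1)$. Then $B^2=n/12$, the exact variance of $\Phi_n$. The best weights allowed by Hölder's inequality give $B^2\sim\pi^2n/64$.

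Next, let $\pi_i$ be any $p$-value computed from $X_{n:i}$, so that $\mathbb P\{\pi_i\le u\}\le u$. Put $T_n=\frac2{n+1}\sum_i\ln(1/\pi_i)$. By (5), $\mathbb Ee^{zT_n}\le(1-z)^{-2}$ for $0\le z<1$. Hence, for every $n$,

$$\mathbb P\{T_n\ge y\}\le(ey/2)^2e^{-y},\qquad y\ge2.$$

Hölder's inequality gives only the exponent $-(n+1)y/(2n)$. The exponent $-y$ is exact for every $n$. Indeed, take a uniform sample and the left-tail $p$-values, for which $\pi_i\le\binom ni X_{n:i}^i$. On the event $\{X_{n:n}\le\varepsilon\}$, which has probability $\varepsilon^n$, we have $T_n\ge n\ln(1/\varepsilon)-C_n$ with $C_n$ depending only on $n$.

We now turn to the Dirichlet process. Put $K(s,t)=\min\{s,t\}-st$.

THEOREM 2. *Let $N\ge1$, and let $\theta$ be a finite measure on $(0,1)$ such that*

$$\int K(s,t)\,\theta(ds)\le t(1-t),\qquad 0<t<1.\tag{7}$$

*Then, for every bounded Borel function $\varphi$ on $[0,1]^2$,*

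$$\ln\mathbb E\exp\int\varphi(t,D(t))\,\theta(dt)\le\int\ln\mathbb Ee^{\varphi(t,D(t))}\,\theta(dt).\tag{8}$$

*In particular,*

$$\ln\mathbb E\exp\Big\{2\int_0^1\varphi(t,D(t))\,dt\Big\}\le2\int_0^1\ln\mathbb Ee^{\varphi(t,D(t))}\,dt,\tag{9}$$

*and the number* 2 *cannot be replaced on both sides by a larger one. If $N<1$, then* (9) *fails, even if an arbitrary constant is added to its right-hand side.*

For two values of the process we find all admissible exponents. We write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$.

THEOREM 3. *Let $N\ge1$, $0<s<t<1$, and $1<p,q<\infty$. The inequality*

$$\big\|\mathbb E\big(\varphi(D(s))\mid D(t)\big)\big\|_q\le\|\varphi(D(s))\|_p\tag{10}$$

*holds for all Borel $\varphi\ge0$ if and only if*

$$\frac sp\le\frac tq,\qquad(1-t)\Big(1-\frac1q\Big)\le(1-s)\Big(1-\frac1p\Big).\tag{11}$$

*In particular, it holds for $p=1/t$ and $q=1/s$.*

*Remark.* For continuous $F$, Theorem 3 applies to $(X_{n:i},X_{n:j})$ with $s=i/(n+1)$ and $t=j/(n+1)$. For $p=1/t$ and $q=1/s$, the ratio $(p-1)/(q-1)$ is the squared correlation of $D(s)$ and $D(t)$. Hence expanding (10) near $\varphi=1$ recovers the bound of [22], [23], and letting $N\to\infty$ recovers Nelson's theorem. For three or more points, we use (4) and (7) as sufficient conditions and do not describe the whole set of admissible weights.

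All three theorems follow from the inequality

$$\mathbb E\,\varphi(D(s))\psi(D(t))\le\|\varphi(D(s))\|_{1/t}\,\|\psi(D(t))\|_{1/(1-s)},\qquad 0<s<t<1,\quad N\ge1,\tag{12}$$

for $\varphi,\psi\ge0$. It is proved in Section 3, independently of the present section. By duality, (12) is the case $p=1/t$, $q=1/s$ of (10).

LEMMA 1. *Let $N\ge1$ and $0=t_0<t_1<\dots<t_{m+1}=1$. Let $\theta_1,\dots,\theta_m\ge0$ satisfy*

$$\sum_{j=1}^m\theta_jK(t_j,t_i)\le t_i(1-t_i),\qquad i=1,\dots,m.\tag{13}$$

*Then, for all Borel $f_i\ge0$,*

$$\mathbb E\prod_{i=1}^mf_i(D(t_i))^{\theta_i}\le\prod_{i=1}^m\big(\mathbb Ef_i(D(t_i))\big)^{\theta_i}.\tag{14}$$

*Proof.* First let $\theta_r=t_{r+1}-t_{r-1}$. Put $\eta_r=f_r(D(t_r))^{\theta_r}$ and $w_r=\mathbb E(\eta_1\cdots\eta_r\mid D(t_r))$. By the Markov property, $w_{r+1}=\eta_{r+1}\mathbb E(w_r\mid D(t_{r+1}))$. Hölder's inequality and (12) give

$$\|w_{r+1}\|_{1/t_{r+2}}\le\|\eta_{r+1}\|_{1/\theta_{r+1}}\big\|\mathbb E(w_r\mid D(t_{r+1}))\big\|_{1/t_r}\le\|\eta_{r+1}\|_{1/\theta_{r+1}}\|w_r\|_{1/t_{r+1}}.\tag{15}$$

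Since $t_2=\theta_1$ and $t_{m+1}=1$, iteration yields (14).

By Hölder's inequality, the weights for which (14) holds form a convex set. So it suffices to consider a vertex of the bounded polytope defined by (13) and $\theta_i\ge0$. Put

$$v(t)=t(1-t)-\sum_j\theta_jK(t_j,t).$$

If $\theta_i=0$, then $v$ is strictly concave on $[t_{i-1},t_{i+1}]$ and nonnegative at both ends, so $v(t_i)>0$. Thus, for each $i$, at most one of the constraints $\theta_i\ge0$ and $v(t_i)\ge0$ is active. At a vertex at least $m$ constraints are active, so $v(t_i)=0$ whenever $\theta_i>0$.

Discard the points of zero weight and renumber the others. Then $\sum_j\theta_jK(t_j,t)$ is the piecewise linear interpolant of $t(1-t)$ at the remaining points, and its slope on $[t_r,t_{r+1}]$ is $1-t_r-t_{r+1}$. The slope drops by $\theta_r$ at $t_r$. Hence $\theta_r=t_{r+1}-t_{r-1}$, which is the case already treated. The lemma is proved.

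To establish sharpness, fix $\lambda>0$ and put

$$\ell_t(u)=\lambda^{Nt}\big(1+(\lambda-1)u\big)^{-N},\qquad \Lambda=\prod_{r=1}^m\ell_{t_r}(D(t_r))^{t_{r+1}-t_{r-1}}.$$

Substitute $u\mapsto\lambda u/(1+(\lambda-1)u)$ in every coordinate of (3). Together with the Jacobian, this multiplies the density by $\prod_r\ell_{t_r}(u_r)^{t_{r+1}-t_{r-1}}$. The same computation for $m=1$ shows that the $r$th marginal density is multiplied by $\ell_{t_r}$. Consequently,

$$\mathbb E\Lambda=\mathbb E\ell_{t_r}(D(t_r))=1,\qquad \mathbb E\Lambda\,\ell_{t_r}(D(t_r))^\delta=\mathbb E\ell_{t_r}(D(t_r))^{1+\delta}>1\quad(\delta>0,\ \lambda\ne1).\tag{16}$$

*Proof of Theorem 1.* Take $N=n+1$ and $t_i=i/N$. Then $(X_{n:i})_{i\le n}$ has the law of $(F^{-1}(D(t_i)))_{i\le n}$, and (13) coincides with (4). Lemma 1 with $f_i=\exp\{h_{ni}\circ F^{-1}/\theta_i\}$ gives (2). The weights $2/N$ satisfy (4) with equality, which proves (5).

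Let $F$ be continuous. By (16), the kernels (6) give equality and no weight can be increased. Conversely, suppose that $n\ge2$ and that the two sides of (5) are equal and finite. Then both inequalities in (15) are equalities for every $r$. For $r=1$, the uniqueness assertion of Theorem 4 below, with $\beta=1$, shows that $f_1$ is proportional to $\ell_{t_1}$ for some $\lambda$. Equality in Hölder's inequality then determines $f_2,\dots,f_n$ successively, up to constant factors. The functions $\ell_{t_r}$ give equality, so each $f_r$ is proportional to $\ell_{t_r}$. The theorem is proved.

*Proof of Theorem 2.* Let $\theta^{(k)}$ assign the mass $\int(1-|ks-i|)_+\,\theta(ds)$ to the point $i/k$, $0<i<k$. Then $\theta^{(k)}\to\theta$ weakly. The function $K(\cdot,i/k)$ is linear between grid points and vanishes at 0 and 1, so it has the same integral with respect to both measures. Thus (13) holds for $\theta^{(k)}$, and Lemma 1 gives (8) for this measure.

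Let $\varphi$ be continuous. Each fixed $t$ is almost surely a continuity point of $D$. Hence $\mathbb Ee^{\varphi(t,D(t))}$ is continuous in $t$, and almost surely $\varphi(t,D(t))$ is continuous at $\theta$-almost every $t$. We may therefore let $k\to\infty$ in (8). A bounded Borel function is a limit of uniformly bounded continuous functions in $L_1$ of the measure $\theta(dt)\mathbb P\{D(t)\in du\}$. Both sides of (8) pass to this limit. The measure $2\,dt$ satisfies (7) with equality, which gives (9).

For $\theta=2\,dt$, all masses of $\theta^{(k)}$ equal $2/k$. By (16) and bounded convergence, the variable

$$\Lambda_\infty=\exp\Big\{2\int_0^1\ln\ell_t(D(t))\,dt\Big\}$$

has mean 1. It is not constant if $\lambda\ne1$, so $\mathbb E\Lambda_\infty^{1+\delta}>1$. Hence 2 cannot be increased.

Finally, let $N<1$. Choose $0<s<t<1$ with $(2-N)(t-s)>1$, and put $\Delta=[1/2,1/2+\varepsilon]$. Let $\varphi(r,u)=\ln\varepsilon$ if $r\in[s,t]$ and $u\notin\Delta$, and let $\varphi=0$ otherwise. As $\varepsilon\to0$, the left-hand side of (9) is at least

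$$\ln\mathbb P\{D(s)\in\Delta,\ D(t)\in\Delta\}=\big(1+N(t-s)\big)\ln\varepsilon+O(1).$$

The right-hand side is $2(t-s)\ln\varepsilon+O(1)$. The difference tends to $+\infty$. The theorem is proved.

*Proof of Theorem 3.* By duality, (10) is equivalent to (14) for the points $s,t$ with weights $\theta_1=1/p$ and $\theta_2=1-1/q$. For these weights, (13) is (11). This proves sufficiency.

Conversely, take $f_1=f_2=\mathbb I_{[0,\varepsilon]}$ in (14). This gives $\varepsilon^{Nt}=O(\varepsilon^{Ns\theta_1+Nt\theta_2})$ as $\varepsilon\to0$, which is the first condition in (11). The indicator of $[1-\varepsilon,1]$ gives the second. The theorem is proved.

## 3. A SHARP INEQUALITY FOR FRACTIONAL INTEGRALS

### 3.1. Statement of the inequality

Let $\alpha,\beta,\gamma>0$, and put

$$N=\alpha+\beta+\gamma,\qquad a=\alpha+\beta,\qquad c=\beta+\gamma.$$

For Borel functions $f,g\ge0$ on $(0,\infty)$, define

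$$Ig(x)=\int_x^\infty(y-x)^{\beta-1}g(y)\,dy,\qquad Tf(y)=\int_0^1f(yz)z^{\alpha-1}(1-z)^{\beta-1}\,dz,$$

$$J(f,g)=\int_0^\infty f(x)\,Ig(x)\,x^{\alpha-1}dx=\int_0^\infty g(y)\,Tf(y)\,y^{a-1}dy.$$

Both $I$ and $T$ preserve the class of nonincreasing functions. We write $\mathrm B$ for the beta function.

THEOREM 4. *If $N\ge1$, then*

$$J(f,g)\le C\Big(\int_0^\infty f^{N/a}x^{\alpha-1}dx\Big)^{a/N}\Big(\int_0^\infty g^{N/c}y^{a-1}dy\Big)^{c/N},\tag{17}$$

*where*

$$C=\frac{\Gamma(\alpha)\Gamma(\beta)\Gamma(\gamma)}{\Gamma(N)}\,\mathrm B(\alpha,c)^{-a/N}\,\mathrm B(a,\gamma)^{-c/N}.$$

*Equality holds for*

$$f(x)=C_1(1+\lambda x)^{-a},\qquad g(y)=C_2(1+\lambda y)^{-c},\qquad C_1,C_2,\lambda>0.\tag{18}$$

*If $\beta\ge1$, these are, up to null sets, the only pairs for which the two sides are equal, positive, and finite. If $N<1$, then* (17) *holds with no finite constant.*

Put $s=\alpha/N$ and $t=a/N$. By (3), the variables $D(s)/(1-D(s))$ and $D(t)/(1-D(t))$ have the joint density

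$$\frac{\Gamma(N)}{\Gamma(\alpha)\Gamma(\beta)\Gamma(\gamma)}\,x^{\alpha-1}(y-x)^{\beta-1}(1+x)^{-a}(1+y)^{-c},\qquad0<x<y.$$

Their marginal densities are $x^{\alpha-1}(1+x)^{-N}/\mathrm B(\alpha,c)$ and $y^{a-1}(1+y)^{-N}/\mathrm B(a,\gamma)$. Therefore (17) is equivalent to (12) under the substitution

$$f(x)=(1+x)^{-a}\varphi\Big(\frac x{1+x}\Big),\qquad g(y)=(1+y)^{-c}\psi\Big(\frac y{1+y}\Big).$$

Constant $\varphi$ and $\psi$ give equality. A common dilation of $f$ and $g$ multiplies both sides of (17) by the same factor, so all pairs (18) give equality.

*Remark.* The published cases of Theorem 4 known to us are the following. The case $\beta=1$ is Bliss's inequality [4]. For integer $N$ and $\alpha=N/2$ or $\gamma=N/2$, it is equivalent to Lieb's inequality [18] for radial functions on $\mathbb R^N$. If $2\alpha$ and $2\beta$ are integers, then $I$ is, up to a constant, the $2\beta$-plane transform of radial functions on $\mathbb R^{2a}$. In that setting the extremals were conjectured by Baernstein and Loss [1], who proved some cases. The endpoint $\gamma=1/2$ is due to Christ [10] and Drouot [12].

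If $2\gamma$ is also an integer, (17) is the radial case of the inequality in Conjecture 2.4 of Rubin [20]. Exponents of the form $t_{r+1}-t_{r-1}$ occur in related inequalities on flag manifolds [11]. These geometric interpretations all require $\beta\ge1/2$, whereas Theorem 2 uses $\beta\to0$.

### 3.2. A rearrangement inequality

Denote by $g^*$ the nonincreasing rearrangement of $g$ with respect to the measure $y^{a-1}dy$.

LEMMA 2. *Let $0<\beta<1$, $\rho>1$, and $a\ge\max\{1/2,\,1-1/\rho\}$. For every step function $g\ge0$ with bounded support,*

$$\int_0^\infty(Ig)^\rho x^{\alpha-1}dx\le\int_0^\infty(Ig^*)^\rho x^{\alpha-1}dx.$$

*Proof.* We slide intervals toward the origin, a device used by Brascamp, Lieb, and Luttinger [6]. The main task is to find the sign of the derivative along this motion.

Write $g=\sum_kb_k\mathbb I_{\Omega_k}$, where $b_k>0$ and the nested sets $\Omega_k$ are finite unions of intervals. In each $\Omega_k$, move every component not adjoining the origin to the left, with unit speed in the coordinate $y^a/a$. Stop it when it reaches the origin or the resting part of the same set. This motion preserves the measure of each $\Omega_k$ and turns $g$ into $g^*$ in finite time.

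At any time $\tau$ other than the finitely many stopping times, denote the current function again by $g$. Write $g=g_0+g_1$, where the resting part $g_0$ is nonincreasing and the moving part $g_1\ge0$ vanishes near zero. Introduce the operator

$$\mathcal Mg(x)=\int_0^1g(x/z)z^{\alpha-1}(1-z)^{\beta-1}dz=x^{-\beta}\int_x^\infty(y-x)^{\beta-1}(x/y)^ag(y)\,dy.$$

Put $H=Ig$, $M=\mathcal Mg_1$, and $\chi(w)=w^{\rho-1}$. The functions $H$, $M$, and $\chi(H)$ are nonnegative and absolutely continuous on $[0,\infty)$, with bounded support. For $\chi(H)$, note that $H$ is positive up to the right end $y_0$ of the support of $g$, and is a multiple of $(y_0-x)_+^\beta$ near $y_0$. Also, $M(x)=O(x^\alpha)$ as $x\to0$.

For a moving interval $(l,r)$, direct differentiation gives

$$x^{\alpha-1}\frac{\partial}{\partial\tau}I\mathbb I_{(l,r)}(x)=x^{\alpha-1}\big[l^{1-a}(l-x)_+^{\beta-1}-r^{1-a}(r-x)_+^{\beta-1}\big]=\big(\mathcal M\mathbb I_{(l,r)}\big)'(x),$$

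where $w_+^{\beta-1}=0$ for $w\le0$. The $L_1(dx)$ norm of this function is at most $2\mathrm B(\alpha,\beta)$. By Fubini's theorem, $\int H^\rho x^{\alpha-1}dx$ is absolutely continuous in $\tau$, with derivative $\rho\int\chi(H)M'\,dx$. It remains to prove that

$$\int_0^\infty\chi(H)M'\,dx\ge0.\tag{19}$$

*Case $a\le1$.* Put $\mu=x^\beta M$ and

$$A=H-\mu=Ig_0+\int_x^\infty(y-x)^{\beta-1}\big(1-(x/y)^a\big)g_1(y)\,dy\ge0.$$

Let $z=x/y$. By concavity, $1-z^a\le az^{a-1}(1-z)$. Hence

$$x\frac\partial{\partial x}\big[(y-x)^{\beta-1}(1-z^a)\big]=(y-x)^{\beta-1}\Big[(1-\beta)\frac{z(1-z^a)}{1-z}-az^a\Big]\le-a\beta(y-x)^{\beta-1}z^a.$$

The kernel in the formula for $A$ vanishes at $y=x$, and $Ig_0$ is nonincreasing. It follows that $xA'\le-a\beta\mu$ almost everywhere.

Now set

$$G=\chi(H)-\chi(A)\ge0,\qquad Q=\mu\chi(H)-\int_A^H\chi(w)\,dw.$$

Then $\mu\,(\chi(H))'=Q'+GA'$, and $Q=O(x^a)$ as $x\to0$. Integrating by parts twice, we get

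$$\int_0^\infty\chi(H)M'\,dx=-\int_0^\infty x^{-\beta}(Q'+GA')\,dx\ge\beta\int_0^\infty x^{-\beta-1}(a\mu G-Q)\,dx.\tag{20}$$

Let $0<z<1$. If $\rho\le2$, concavity of $\chi$ gives $\chi(A+z\mu)-\chi(A)\ge zG$. If $\rho\ge2$, homogeneity and convexity give

$$\chi(A+z\mu)-\chi(A)=z^{\rho-1}\big[\chi(A/z+\mu)-\chi(A/z)\big]\ge z^{\rho-1}G.$$

In both cases,

$$\mu G-Q=\mu\int_0^1\big[\chi(A+z\mu)-\chi(A)\big]dz\ge\min\{1/2,1/\rho\}\,\mu G\ge(1-a)\mu G.$$

Thus $Q\le a\mu G$, and (20) implies (19).

*Case $a>1$.* It suffices to show that $\int_{\{H>w\}}M'\,dx\ge0$ for almost every $w>0$. We first express $\mathcal Mg$ through $H$.

Let $Z_1$ and $Z_2$ be independent beta variables with parameters $(1,\beta)$ and $(1+\beta,1-\beta)$. Their product is uniform on $(0,1)$. The function

$$\omega(z)=a\beta\,\mathbb E\big(1-(1-z)Z_2\big)^{a-1},\qquad0\le z\le1,$$

is positive and increasing. For $0\le z<1$,

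$$\int_z^1(v-z)^{\beta-1}\omega(v)\,dv=a(1-z)^\beta\,\mathbb E\big(1-(1-z)Z_1Z_2\big)^{a-1}=(1-z)^{\beta-1}(1-z^a).$$

Take $z=x/y$ and $z=0$ here, and replace $v$ by $x/v$. This gives

$$\int_x^y(y-v)^{\beta-1}\omega(x/v)\frac{dv}{v^{\beta+1}}=x^{-\beta}(y-x)^{\beta-1}\big(1-(x/y)^a\big),\qquad\int_x^\infty\omega(x/v)\frac{dv}{v^{\beta+1}}=x^{-\beta}.$$

Integrating the first identity against $g(y)\,dy$ and using the second, we obtain

$$\mathcal Mg(x)=\int_x^\infty\big(H(x)-H(v)\big)\,\omega(x/v)\,\frac{dv}{v^{\beta+1}}.\tag{21}$$

Since $H$ is continuous and of bounded variation, almost every level $w>0$ is attained finitely many times. Fix such a level. A component $(0,r)$ of $\{x>0:H(x)>w\}$ contributes $M(r)\ge0$ to the integral. Let the other components, if any, be $(l_j,r_j)$, where $0<l_1<r_1\le l_2<\cdots$. The function $\mathcal Mg_0$ is nonincreasing, so (21) gives

$$\sum_j\big[M(r_j)-M(l_j)\big]\ge\sum_j\big[\mathcal Mg(r_j)-\mathcal Mg(l_j)\big]=\int_{l_1}^\infty\big(w-H(v)\big)S(v)\frac{dv}{v^{\beta+1}},$$

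where

$$S(v)=\sum_{r_j<v}\omega(r_j/v)-\sum_{l_j<v}\omega(l_j/v).$$

Arranged by position, the terms of $S(v)$ alternate in sign and do not decrease in absolute value. Hence $S\le0$ inside the intervals $(l_j,r_j)$, where $H>w$. Almost everywhere else on $(l_1,\infty)$ we have $S\ge0$ and $H\le w$. The last integral is therefore nonnegative, and (19) follows. The lemma is proved.

### 3.3. Monotone extremal pairs

Call $(f,g)$ *extremal* if both integrals on the right of (17) are positive and finite, and the ratio of the two sides of (17) is finite and maximal at $(f,g)$. For such a pair, the equality condition in Hölder's inequality gives

$$H:=Ig=\kappa_1f^{\gamma/a},\qquad W:=Tf=\kappa_2g^{\alpha/c}\quad\text{a.e.},\qquad\kappa_1,\kappa_2>0.\tag{22}$$

LEMMA 3. *An extremal pair of nonincreasing functions has the form* (18).

*Proof.* The derivative of a monotone extremal is a solution of constant sign of a linearized equation. This fact is familiar from nondegeneracy proofs for ground states (see, e.g., [15]). Here the same linear equation has a second explicit solution, and we show that the two are proportional.

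Monotonicity and integrability imply

$$f(x)\le\mathrm{const}\cdot x^{-\alpha a/N},\qquad g(y)\le\mathrm{const}\cdot y^{-ac/N}.\tag{23}$$

Since $\alpha a/N<\alpha$ and $ac/N>\beta$, the functions $H$ and $W$ are finite on $(0,\infty)$. As $f>0$ near zero, we find successively that $W$, $g$, $H$, and $f$ are positive everywhere. Writing $f$ and $g$ as integrals of the measures $-df$ and $-dg$ and using Tonelli's theorem, we see that $H$ and $W$ are locally absolutely continuous. By (22), so are $f$ and $g$.

Put $T_1\phi(y)=\int_0^1\phi(yz)z^\alpha(1-z)^{\beta-1}dz$. Another application of Tonelli's theorem gives, almost everywhere,

$$H'=I(g'),\qquad W'=T_1(f').\tag{24}$$

The function $g$ is positive and tends to zero, so $H'<0$ almost everywhere. By (22) and (24), the same is true of $f'$, $W'$, and $g'$.

Integration by parts gives

$$\int_x^\infty(y-x)^\beta g'(y)\,dy=-\beta H(x),\qquad\int_0^1yf'(yz)z^\alpha(1-z)^\beta dz=-\alpha W(y)+aT_1f(y).$$

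The boundary terms vanish by (23). Together with (24), these identities yield

$$xH'+\gamma H=I(yg'+cg),\qquad yW'+\alpha W=T_1(xf'+af).\tag{25}$$

All these integrals converge absolutely almost everywhere. In view of (22), we can define

$$R_1(x)=\frac{xf'+af}{|f'|}=\frac{xH'+\gamma H}{|H'|},\qquad R_2(y)=\frac{yg'+cg}{|g'|}=\frac{yW'+\alpha W}{|W'|}.$$

Consider the measure

$$\nu(dx,dy)=|f'(x)|\,|g'(y)|\,x^\alpha(y-x)^{\beta-1}dx\,dy,\qquad0<x<y.$$

By (24), its marginal densities are $x^\alpha|f'H'|$ and $y^a|g'W'|$, which are positive and finite almost everywhere. Thus the conditional probability laws of $y$ given $x$ and of $x$ given $y$ are well defined, whether or not $\nu$ is finite. Relations (24) and (25) say that

$$R_1=\mathbb E_\nu(R_2\mid x),\qquad R_2=\mathbb E_\nu(R_1\mid y).\tag{26}$$

Moreover, $(R_1)_+\le af/|f'|$, so

$$\int(R_1)_+\,d\nu\le a\int_0^\infty f|H'|x^\alpha dx=\mathrm{const}\int_0^\infty\big|(f^{N/a})'\big|x^\alpha dx=\mathrm{const}\int_0^\infty f^{N/a}x^{\alpha-1}dx<\infty.$$

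The function $\Theta(w)=(1+w_+^2)^{1/2}-1$ is convex, strictly convex for $w>0$, and satisfies $0\le\Theta(w)\le w_+$. By (26) and Jensen's inequality,

$$\int\Theta(R_1)\,d\nu\le\int\Theta(R_2)\,d\nu\le\int\Theta(R_1)\,d\nu<\infty.$$

Both applications of Jensen's inequality are therefore equalities. For almost every $x$ with $R_1(x)>0$, it follows that $R_2=R_1(x)$ almost everywhere on $(x,\infty)$. Likewise, for almost every $y$ with $R_2(y)>0$, we have $R_1=R_2(y)$ almost everywhere on $(0,y)$.

The set $\{R_1>0\}$ has positive measure. Otherwise the positive function $x^af(x)$ would be nonincreasing, although by (23) it tends to zero as $x\to0$. Hence $R_1$ and $R_2$ equal the same positive constant $1/\lambda$ almost everywhere. This means that $(1+\lambda x)f'=-a\lambda f$ and $(1+\lambda y)g'=-c\lambda g$, which gives (18). The lemma is proved.

### 3.4. The exact constant

*Proof of Theorem 4.* First let $N>1$. Put $\tilde f(v)=e^{\alpha av/N}f(e^v)$ and $\tilde g(w)=e^{acw/N}g(e^w)$. The two norms in (17) become those of $\tilde f$ in $L_{N/a}(\mathbb R)$ and of $\tilde g$ in $L_{N/c}(\mathbb R)$, and

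$$J(f,g)=\int_{\mathbb R}(k*\tilde f)\,\tilde g\,dw,\qquad k(w)=e^{-\alpha\gamma w/N}(1-e^{-w})^{\beta-1}\,\mathbb I\{w>0\}.$$

Let $1/r=1-\beta/N$. Since $N>1$, we have $(1-\beta)r<1$, so $k\in L_r(\mathbb R)$. By Young's inequality, (17) holds with some finite constant.

We use the following theorem of Kalachev and Sadov [17]: *if $1<p,q,r<\infty$, $1/p+1/r=1+1/q$, and $k\in L_r(\mathbb R)$, then convolution with $k$, as an operator from $L_p(\mathbb R)$ to $L_q(\mathbb R)$, attains its norm.* Apply it with $p=N/a$ and $q=N/\alpha$. Since $k\ge0$, a maximizer may be replaced by its absolute value. Thus an extremal pair $(f,g)$ exists.

If $\beta\ge1$, then $Ig$ is nonincreasing for every $g\ge0$. By (22), both functions of any extremal pair are then nonincreasing, after modification on null sets. Lemma 3 gives (17) and the uniqueness assertion.

Let $\beta<1$. Replacing $D(t)$ by $1-D(1-t)$ in (12) interchanges $\alpha$ and $\gamma$, so we may assume that $\alpha\ge\gamma$. Then $a>N/2>1/2$. For $\rho=N/\gamma$ we also have $1-1/\rho=a/N<a$, so Lemma 2 applies.

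Its conclusion extends by density to all nonnegative $g\in L_{N/c}(y^{a-1}dy)$. Indeed, rearrangement is a contraction in this space, and $I$ maps it boundedly into $L_\rho(x^{\alpha-1}dx)$. Therefore $\big((Ig^*)^{a/\gamma},g^*\big)$ is an extremal pair of nonincreasing functions. By Lemma 3 it has the form (18), so the best constant is $C$.

We have proved (12) for $N>1$. Fix $s,t$ and let $N\downarrow1$. The exponents in (12) do not change, and the densities converge in $L_1$. Hence (12) holds for $N=1$ and bounded $\varphi,\psi\ge0$. Monotone convergence removes the boundedness assumption.

Finally, take $f=g=\mathbb I_{[1,1+\varepsilon]}$ and let $\varepsilon\to0$. The two sides of (17) have orders $\varepsilon^{1+\beta}$ and $\varepsilon^{1+\beta/N}$. For $N<1$ their ratio is unbounded. The theorem is proved.

*Remark.* By the duality between inequalities of type (14) and subadditivity of entropy [7], Lemma 1 has an entropy form. Let $P$ be the law of $(D(t_1),\dots,D(t_m))$, where $N\ge1$, and let $\widetilde P$ be any law on $[0,1]^m$. Under (13), the Kullback–Leibler divergences of these laws and of their marginals satisfy $\sum_i\theta_i\,\mathrm{KL}(\widetilde P_i\,\|\,P_i)\le\mathrm{KL}(\widetilde P\,\|\,P)$.
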